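# A Short Proof of the Characterization of Fixed-Precision Transformer Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers that compute with finitely many numbers admit an exact logical description. Li and Cotterell (2025) proved that, with soft attention, strict future masking and no positional encodings, they are as expressive as $\mathbf{LTL}[\mathbf P]$, the temporal logic whose only modality is *past*. We give a short, self-contained proof of this theorem. In one direction, attention depends only on which short subsequences occur among the earlier activations, and nested past operators test exactly that. In the other, constant padding makes layer normalization round to the identity, after which one kind of attention head and a NOR gate suffice, with no rounding errors to track. We also give brief proofs of the characterizations by automata, monoids and polynomials, and of the extension to language models.

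## 1 Introduction

Which languages a transformer can recognize depends on how the architecture is idealized. Fixed precision is a natural choice, since real models store their activations in a fixed number of bits. Yang et al. [13] showed that masked transformers with unique hard attention capture full linear temporal logic. Li and Cotterell [9] then treated soft attention and obtained the much smaller fragment $\mathbf{LTL}[\mathbf P]$.

Their proof has many parts. It passes through a two-variable first-order logic, simulates each stage of attention separately, and repairs two kinds of rounding error. Later work has shortened or reorganized the upper bound [10, 11]. The constructions accompanying those bounds, however, allow arbitrary maps at each position, so they do not address the feedforward networks and layer normalization of the original theorem.

In this paper, we prove the theorem for the original architecture, which has one head per layer, ReLU networks, layer normalization after every sublayer, and no beginning-of-string symbol. The upper bound takes one lemma and the construction takes three. The proof (§§A.1–A.2) uses no outside result. Table 1 shows what replaces each part of the original argument, and §D says which ideas come from earlier work.

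| Step | Li and Cotterell [9] | This paper |
|---|---|---|
| Transformer to logic | intermediate logic; formulas for counting, the maximum and two sums | subsequence tests (Lemma A.1) |
| Layer normalization | mirrored coordinates, error bound, correcting network | constant padding (Lemma A.3) |
| Logic to transformer | two Boolean networks, error bound, thresholding network | one NOR gate (Lemma A.4) |
| Logic to monoid | induction over pairs of positions in two strings | a growing set of subformulas (Lemma B.1) |

*Table 1: Roadmap of the proof.*

## 2 Background

This section fixes notation for strings and for the logic.

### 2.1 Strings and Languages

Let $\Sigma$ be a finite, non-empty **alphabet**. A **language** is a subset of $\Sigma^*$, and $\varepsilon$ is the empty string. A **subsequence** of $\mathbf w$ is obtained by deleting any of its symbols. We write $\mathrm{Sub}_K(\mathbf w)$ for the set of subsequences of $\mathbf w$ of length at most $K$.

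### 2.2 $\mathbf{LTL}[\mathbf P]$

**Formulas** are built from atoms $\pi_a$, for $a\in\Sigma$, using Boolean connectives and the operator $\mathbf P$. On $\mathbf w=w_1\cdots w_N$, they are evaluated at positions $n\in\{1,\dots,N+1\}$, where $w_{N+1}=\mathrm{EOS}\notin\Sigma$:

- $\pi_a$ holds at $n$ if and only if $w_n=a$;
- $\mathbf P\psi$ holds at $n$ if and only if $\psi$ holds at some $m<n$.

The constants $\top,\bot$ and the formula $\pi_{\mathrm{EOS}}=\neg\bigvee_{a\in\Sigma}\pi_a$ are abbreviations. A formula **defines** the set of strings on which it holds at $N+1$.

> **Example.** $\mathbf P(\mathbf P\pi_a\wedge\pi_b)$ holds at $n$ exactly when $ab$ is a subsequence of $w_1\cdots w_{n-1}$.

## 3 Transformers

Our goal is the following theorem. After specifying the model, we split it into Theorems 3.3 and 3.4, which give simulations at every position.

**Theorem 3.1** (Li and Cotterell [9]). *A language is recognized by a transformer if and only if it is definable in $\mathbf{LTL}[\mathbf P]$.*

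### 3.1 The Transformer Architecture

The architecture is that of [9]. We spell out the arithmetic first.

**Assumption 3.2** (Fixed precision).

1. **Numbers.** Parameters and activations lie in a finite set $\mathbb F$ containing $0,\pm1,\pm\infty$. Its least positive element is $f_{\min}$.
2. **Rounding.** There is a threshold $B$ exceeding $|f|$ for every finite $f\in\mathbb F$. If $|x|<B$, then $\mathrm{rd}(x)$ is a nearest finite element of $\mathbb F$. Otherwise it is the infinity with the sign of $x$. We put $x/\infty=0$ and give indeterminate forms the value $0$.
3. **Underflow.** Some finite $-G\in\mathbb F$ satisfies $\mathrm{rd}(e^{-G})=0$.
4. **Sums.** Sums over positions are computed by a fixed procedure $\mathrm{Sum}$, with values in $\mathbb F$, such that:
   - **(S1)** deleting a zero term has no effect, the empty sum is $0$, and $\mathrm{Sum}(f)=f$ for $f\in\mathbb F$;
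   - **(S2)** on non-negative terms, the result is non-decreasing in each term;
   - **(S3)** for some $K\ge1$, any $K$ or more positive terms from $\mathbb F$ sum to $\infty$.

   Every other operation (affine map, score, exponential, quotient, residual addition, layer normalization) is evaluated on its stored arguments and then rounded.

Li and Cotterell do not prescribe a summation algorithm. Their proof takes for granted that zeros are neutral and that enough positive terms overflow, which is what (S1) and (S3) record. Our $G$ is their $f_{\text{large}}$. Conditions (S1)–(S3) hold, with $K=\lceil B/f_{\min}\rceil$, in two standard cases:

- in any format, when the exact sum is rounded once, whether or not its terms are rounded first;
- in a fixed-point format, when terms are accumulated from left to right, since addition is then exact until it overflows.

A **transformer** of width $D$ embeds each symbol of $\mathbf w\,\mathrm{EOS}$ by a map $\mathbf E\colon\Sigma\cup\{\mathrm{EOS}\}\to\mathbb F^D$. It then applies finitely many layers, each made of an attention sublayer and a feedforward sublayer. A sublayer replaces the activation $\mathbf x_n$ at position $n$ by $\mathrm{LN}(\mathbf x_n+\mathbf o_n)$. Here

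$$\mathrm{LN}(\mathbf x)=\frac{\mathbf x-\mu}{\sqrt{\sigma^2+\eta}}\cdot\gamma+\beta$$

is layer normalization [4]. The numbers $\mu$ and $\sigma^2$ are the mean and variance of the entries of $\mathbf x$, the stability constant $\eta\in[0,1)$ is fixed, and $\gamma,\beta$ are parameters.

In a feedforward sublayer, $\mathbf o_n$ is obtained from $\mathbf x_n$ by an affine map, a ReLU and another affine map. In an attention sublayer, linear maps $\mathbf q,\mathbf k,\mathbf v$ with $D\times D$ matrices give, for $m<n$,

$$
\begin{aligned}
s_m&=\mathrm{rd}\big(\mathbf q(\mathbf x_n)\cdot\mathbf k(\mathbf x_m)/\sqrt D\big), &
e_m&=\mathrm{rd}\big(\exp(s_m-s^*)\big),\\
Z&=\mathrm{Sum}(e_1,\dots,e_{n-1}), &
\alpha_m&=\mathrm{rd}(e_m/Z).
\end{aligned}
$$

The output is then computed coordinatewise as

$$\mathbf o_n=\mathrm{Sum}\big(\alpha_1\mathbf v(\mathbf x_1),\dots,\alpha_{n-1}\mathbf v(\mathbf x_{n-1})\big).$$

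The stabilized softmax has $s^*=\max_{m<n}s_m$, and the plain softmax has $s^*=0$. Our proofs cover both. The string is **accepted** if an affine classification head is positive on the final activation at position $N+1$.

### 3.2 From Transformers to $\mathbf{LTL}[\mathbf P]$

**Theorem 3.3.** *Fix a transformer, and consider its activations after the embedding or after a given sublayer. For each $\mathbf x\in\mathbb F^D$, some formula $\phi_{\mathbf x}$ holds at exactly the positions whose activation is $\mathbf x$. In particular, the language of the transformer is definable in $\mathbf{LTL}[\mathbf P]$.*

*Proof.* See §A.1. ∎

Only positions with $e_m>0$ matter to attention. If there are at least $K$ of them, the denominator overflows and the output is zero. Otherwise their activations form a short subsequence of the past. Nested past operators can tell which case occurs and can identify that subsequence.

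Li and Cotterell state this direction for a two-variable logic, $\mathbf{PFO}^2[<]$. That form follows by rewriting $\mathbf P\psi$ as $\exists y<x\colon\psi(y)$, alternating the two variables.

### 3.3 From $\mathbf{LTL}[\mathbf P]$ to Transformers

**Theorem 3.4.** *Fix any arithmetic satisfying Assumption 3.2. For any finite set of formulas, there is a transformer in which each formula has an output coordinate equal to $1$ at the positions where it holds and $0$ elsewhere. In particular, every language definable in $\mathbf{LTL}[\mathbf P]$ is recognized by a transformer.*

*Proof.* See §A.2. ∎

**Removing normalization.** We append many constant coordinates with mean $0$ and variance close to $1-\eta$. Layer normalization then moves each entry so little that rounding restores it. This works for arbitrary finite contents of the other coordinates, so attention outputs need not be close to Boolean.

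**Testing the past.** Uniform attention to the earlier positions satisfying $\psi$ has positive output exactly when their number lies between $1$ and a constant $\kappa$. We write enough copies of this output that their total is either $0$ or at least $1$. A NOR gate then reads it exactly. As in [9], two such tests express $\mathbf P\psi$.

## 4 Characterizations of $\mathbf{LTL}[\mathbf P]$

**Theorem 4.1** ([5, 9]). *For a regular language $\mathbb L$, the following are equivalent: (1) $\mathbb L$ is a left-deterministic polynomial; (2) its syntactic monoid is $\mathcal R$-trivial; (3) its minimal DFA is partially ordered; (4) it is definable in $\mathbf{LTL}[\mathbf P]$.*

*Proof.* See §B, which also defines the terms in (1) and (2). ∎

A deterministic finite automaton (DFA) with transition function $\delta$ is **partially ordered**, or a **PODFA**, if some partial order on its states satisfies $q\preceq\delta(q,a)$ for all $q$ and $a$. The link with the logic is that a formula $\mathbf P\theta$, once true, remains true.

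## 5 Transformer Language Models

A **transformer language model** (LM) replaces the classification head by an affine map and a softmax. At position $n\le N$, this head gives the distribution of the symbol following $w_1\cdots w_n$. The distribution of the first symbol is a constant, which we regard as stored separately.

**Theorem 5.1.** *For every transformer LM, output symbol $a$ and $f\in\mathbb F$, some formula holds at $n\le N$ exactly when the model gives $a$ probability $f$ after $w_1\cdots w_n$.*

*Proof.* See §C. ∎

A **PODFA LM** assigns a non-empty set $\Gamma_q\subseteq\Sigma\cup\{\mathrm{EOS},\mathrm{UNK}\}$ to each state $q$ of a PODFA, and predicts uniformly from the set of its current state. In [9], the extra symbol $\mathrm{UNK}$ is predicted in the rejecting sink.

**Theorem 5.2.** *Every PODFA LM is simulated by a transformer LM, with the probabilities $1/|\Gamma_q|$ computed in $\mathbb F$.*

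*Proof.* See §C. ∎

## A Transformers

This appendix contains the whole proof of Theorem 3.1.

### A.1 From transformers to $\mathbf{LTL}[\mathbf P]$

We view the input to a sublayer as a string over the finite alphabet $\mathbb F^D$.

**Lemma A.1.** *In an attention sublayer, $\mathbf o_n$ is a function of $\mathbf x_n$ and $S=\mathrm{Sub}_K(\mathbf x_1\cdots\mathbf x_{n-1})$.*

*Proof.* If $S=\{\varepsilon\}$, then $n=1$ and $\mathbf o_n=\mathbf 0$. Otherwise, the members of $S$ of length one are the vectors occurring before $n$. Together with $\mathbf x_n$ they determine $s^*$, and hence a function $e$ on those vectors such that $e_m=e(\mathbf x_m)$.

Call $\mathbf x$ *live* if $e(\mathbf x)>0$. Let $\mathbf u$ be the string left when all other vectors are deleted from $\mathbf x_1\cdots\mathbf x_{n-1}$. A deleted position contributes a zero term to every sum, so by (S1), $e$ and $\mathbf u$ determine $\mathbf o_n$.

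If $S$ contains a string of $K$ live vectors, then $Z=\infty$ by (S3), all weights vanish, and $\mathbf o_n=\mathbf 0$. If it does not, then $|\mathbf u|<K$, and $\mathbf u$ is the unique longest string of live vectors in $S$. ∎

*Proof of Theorem 3.3.* For the embedding, take $\phi_{\mathbf x}=\bigvee_{\mathbf E(a)=\mathbf x}\pi_a$. Suppose the formulas $\phi_{\mathbf x}$ describe the input to a sublayer. For strings $\mathbf u$ over $\mathbb F^D$, define

$$\tau_\varepsilon=\top,\qquad\tau_{\mathbf u\mathbf x}=\mathbf P(\tau_{\mathbf u}\wedge\phi_{\mathbf x}).$$

By induction on $|\mathbf u|$, the formula $\tau_{\mathbf u}$ holds at $n$ exactly when $\mathbf u$ is a subsequence of $\mathbf x_1\cdots\mathbf x_{n-1}$.

The new activation $\mathrm{LN}(\mathbf x_n+\mathbf o_n)$ is determined by the truth values at $n$ of the finitely many formulas $\phi_{\mathbf x}$ and $\tau_{\mathbf u}$ with $|\mathbf u|\le K$. For attention this is Lemma A.1, and for a feedforward sublayer the $\phi_{\mathbf x}$ suffice. Each possible value is therefore described by a Boolean combination of these formulas, which completes the induction.

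After the last layer, the disjunction of the $\phi_{\mathbf x}$ over all vectors accepted by the head defines the language. ∎

### A.2 From $\mathbf{LTL}[\mathbf P]$ to transformers

Let $Z_c$ be the $\mathrm{Sum}$ of $c\ge1$ ones, and let $\rho_c=\mathrm{rd}(1/Z_c)$. By (S1) and (S2), $1=Z_1\le Z_2\le\cdots$, and by (S3), $Z_K=\infty$. Rounding is monotone, so $1=\rho_1\ge\rho_2\ge\cdots$, and there is an integer $\kappa\ge1$ such that $\rho_c>0$ exactly when $c\le\kappa$.

Say that $\mathrm{Few}\,\psi$ holds at $n$ if the number of positions $m<n$ satisfying $\psi$ lies in $\{1,\dots,\kappa\}$. The following identity is the idea behind the treatment of vanishing weights in [9].

**Lemma A.2.** *$\mathbf P\psi$ is equivalent to $\mathrm{Few}\,\psi\vee\mathrm{Few}(\psi\wedge\mathrm{Few}\,\psi)$.*

*Proof.* The formula $\psi\wedge\mathrm{Few}\,\psi$ marks the second through $(\kappa+1)$-th positions satisfying $\psi$. Let $c$ positions before $n$ satisfy $\psi$. If $c=0$, both disjuncts fail. If $1\le c\le\kappa$, the first holds. If $c>\kappa$, exactly $\kappa$ marked positions precede $n$, so the second holds. ∎

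From now on, every layer normalization has $\gamma=1$ and $\beta=0$.

**Lemma A.3.** *Fix $d$. For all sufficiently large $D$, there is a vector $\mathbf p\in\{0,1,-1\}^{D-d}$, with some entry equal to $1$, such that*

$$\mathrm{LN}(\mathbf y,\mathbf p)=(\mathbf y,\mathbf p)\qquad\text{for every }\mathbf y\in\mathbb F^d\text{ with finite entries.}$$

*Proof.* Let $j=\lfloor(1-\eta)(D-d)/2\rfloor$. Give $\mathbf p$ exactly $j$ entries $1$ and $j$ entries $-1$, and let the rest be $0$. For fixed $\mathbf y$ and $D\to\infty$, the mean of $(\mathbf y,\mathbf p)$ tends to $0$ and its mean square tends to $1-\eta$. Hence

$$\frac{f-\mu}{\sqrt{\sigma^2+\eta}}\longrightarrow f\qquad\text{for every finite }f\in\mathbb F.$$

All numbers close enough to $f$ round to $f$. There are finitely many pairs $(\mathbf y,f)$, so one lower bound on $D$ serves for all of them. ∎

Take $D=h^2$ for a large integer $h$. All activations will have the form $(\mathbf y,\mathbf p)$ with $\mathbf y$ finite. A formula is **stored** if a coordinate of $\mathbf y$ always equals its truth value, $0$ or $1$. A coordinate of $\mathbf y$ is **fresh** if it has not yet been used, in which case it is $0$ everywhere. Put $r=\lceil1/f_{\min}\rceil$.

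**Lemma A.4.** *Suppose $\psi$ and $\theta$ are stored. Either of $\neg(\psi\vee\theta)$ and $\neg\mathrm{Few}\,\psi$ can be stored by one more layer, which uses at most $r+1$ fresh coordinates and changes no others.*

*Proof.* Each sublayer below outputs finite numbers in fresh coordinates and $0$ elsewhere. The residual addition is therefore exact, and layer normalization has no effect by Lemma A.3.

In both cases, the feedforward sublayer has one hidden unit and writes

$$\mathrm{NOR}_I=\mathrm{ReLU}\Big(1-\sum_{i\in I}y_i\Big)$$

to a fresh coordinate. This is exactly $1$ if the sum is $0$, and exactly $0$ if the sum is at least $1$. For $\neg(\psi\vee\theta)$, set the attention matrices to zero and let $I$ consist of the coordinates of $\psi$ and $\theta$.

For $\neg\mathrm{Few}\,\psi$, let $I$ consist of $r$ fresh coordinates, and let $b_m$ be the truth value of $\psi$ at $m$. Since $\mathbf p$ supplies a constant $1$, we can choose linear maps such that:

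- the query is $-G$ in its first $h$ entries;
- the key at $m$ is $1-b_m$ in its first $h$ entries;
- the value at $m$ is $b_m$ in each coordinate of $I$.

All other entries are $0$. Because $\sqrt D=h$, the score is $s_m=-G(1-b_m)$. Let $t$ be the common attention output in the coordinates of $I$, and let $c$ positions before $n$ satisfy $\psi$.

If $c=0$, all earlier values vanish and $t=0$. If $c\ge1$, then $s^*=0$, $e_m=b_m$ and $Z=Z_c$, so $t$ is the $\mathrm{Sum}$ of $c$ copies of $\rho_c$. For $c>\kappa$, this is $0$. For $1\le c\le\kappa$, we have $0<\rho_c\le1$, so $Z_c$ is finite, and (S1) and (S2) give

$$f_{\min}\le\rho_c\le t\le Z_c<\infty.$$

Thus $rt\ge1$ if $\mathrm{Few}\,\psi$ holds, and $rt=0$ otherwise. So $\mathrm{NOR}_I$ stores $\neg\mathrm{Few}\,\psi$. ∎

*Proof of Theorem 3.4.* NOR generates all Boolean connectives. By Lemma A.2, the given formulas can therefore be built from atoms by some number $g$ of the two operations in Lemma A.4. Put $d=|\Sigma|+(r+1)g$, and choose $D=h^2$ and $\mathbf p$ by Lemma A.3.

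Embed each symbol as $(\mathbf y,\mathbf p)$, where the first $|\Sigma|$ entries of $\mathbf y$ are the truth values of the atoms and the others are $0$. Apply Lemma A.4 once for each operation. To recognize the language of a formula, let the classification head copy its coordinate. ∎

Theorems 3.3 and 3.4 together prove Theorem 3.1.

## B Characterizations of $\mathbf{LTL}[\mathbf P]$

### B.1 Polynomials and monoids

A **left-deterministic monomial** is a language $\Sigma_0^*a_1\Sigma_1^*\cdots a_k\Sigma_k^*$ with $\Sigma_i\subseteq\Sigma$ and $a_i\in\Sigma\setminus\Sigma_{i-1}$. A **left-deterministic polynomial** is a finite disjoint union of these.

Write $s\equiv t$ if $usv\in\mathbb L\Leftrightarrow utv\in\mathbb L$ for all strings $u,v$. The **syntactic monoid** of $\mathbb L$ is $\mathbb M=\Sigma^*/{\equiv}$. It is **$\mathcal R$-trivial** if $s\mathbb M=t\mathbb M$ implies $s\equiv t$.

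We write $q\cdot s$ for the state a DFA reaches from $q$ on $s$. Strings that act alike on all states of a DFA for $\mathbb L$ are equivalent under $\equiv$. The converse holds for the minimal DFA, whose states are reachable and pairwise distinguishable.

### B.2 Equivalence

**Lemma B.1.** *The language of every formula $\psi$ is accepted by a PODFA.*

*Proof.* Let $\Phi$ be the set of subformulas of $\psi$ of the form $\mathbf P\theta$. Every subformula is a Boolean combination of atoms and members of $\Phi$. Write $(q,a)\models\theta$ if this combination is true when the current symbol is $a$ and the true members of $\Phi$ are those in $q$.

Take the subsets of $\Phi$ as states, start in $\emptyset$, and put

$$\delta(q,a)=q\cup\{\mathbf P\theta\in\Phi:(q,a)\models\theta\}.$$

The formula $\mathbf P\theta$ holds at $n+1$ exactly when $\mathbf P\theta$ or $\theta$ holds at $n$. Hence the state after $w_1\cdots w_{n-1}$ is the set of members of $\Phi$ true at $n$. Accept in $q$ when $(q,\mathrm{EOS})\models\psi$. Inclusion is the required order. ∎

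*Proof of Theorem 4.1.*

**(4) ⇒ (2).** Take the PODFA of Lemma B.1, and let $j$ be its number of states. For any state $q$ and strings $x,y$, the sequence $q\cdot(xy)^i$ ascends and is constant from its first repetition on, hence for $i\ge j$. The state $q\cdot(xy)^jx$ lies between the terms $j$ and $j+1$, so it equals them. Thus $(xy)^jx\equiv(xy)^j$. If $s\mathbb M=t\mathbb M$, choose $x,y$ with $t\equiv sx$ and $s\equiv ty$. Then $s\equiv s(xy)^j\equiv s(xy)^jx\equiv t$.

**(2) ⇒ (3).** Suppose $q\cdot x=q'$ and $q'\cdot y=q$ in the minimal DFA. Since $\mathbb M$ is finite, $(xy)^{2j}\equiv(xy)^j$ for some $j\ge1$. Then $(xy)^jx\,\mathbb M=(xy)^j\mathbb M$, so $(xy)^jx\equiv(xy)^j$. Applying both strings to $q$ gives $q'=q$. Reachability is therefore a partial order.

**(3) ⇒ (1).** Classify the accepted strings by the sequence $q_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}q_k$ of state-changing transitions in their runs. A PODFA has finitely many such sequences. The class of this sequence is $\Sigma_0^*a_1\cdots a_k\Sigma_k^*$, where $\Sigma_i$ is the set of symbols that loop at $q_i$. In particular, $a_i\notin\Sigma_{i-1}$.

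**(1) ⇒ (4).** It suffices to treat one monomial. Put $\tau_0=\top$, $\tau_i=\mathbf P(\tau_{i-1}\wedge\pi_{a_i})$ for $1\le i\le k$, and $\tau_{k+1}=\bot$. Let $n_0=0$, and let $n_i$ be the first position after $n_{i-1}$ carrying $a_i$. For $i\le k$, the formula $\tau_i$ holds at $n$ exactly when $n_i$ exists and $n>n_i$.

By left determinism, a factorization witnessing membership must place each $a_i$ at $n_i$. Put $\Delta_i=\Sigma_i\cup\{a_{i+1}\}$ for $i<k$, and $\Delta_k=\Sigma_k$. No $a_{i+1}$ occurs strictly between $n_i$ and $n_{i+1}$, so the monomial is defined by

$$\tau_k\wedge\bigwedge_{i=0}^k\neg\mathbf P\Big(\tau_i\wedge\neg\tau_{i+1}\wedge\bigvee_{a\in\Sigma\setminus\Delta_i}\pi_a\Big).\qquad∎$$

## C Transformer Language Models

*Proof of Theorem 5.1.* The predicted probability is a function of the final activation at $n$, which does not depend on later symbols. Take the disjunction of the formulas $\phi_{\mathbf x}$ of Theorem 3.3 over the vectors that give $a$ probability $f$. ∎

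*Proof of Theorem 5.2.* The steps (3) ⇒ (1) ⇒ (4) apply to any PODFA, minimal or not. Applying them with $q$ as the only final state gives a formula $\chi_q$. It is a Boolean combination of constants and formulas beginning with $\mathbf P$, so it holds at $n$ exactly when $w_1\cdots w_{n-1}$ leads to $q$.

The state after $w_1\cdots w_n$ is therefore $q$ exactly when $\bigvee_{\delta(q',a)=q}(\chi_{q'}\wedge\pi_a)$ holds at $n$. By Theorem 3.4, a transformer stores these formulas, which form a one-hot encoding of the state. A linear head maps state $q$ to logits equal to $0$ on $\Gamma_q$ and $-G$ elsewhere. The softmax returns $\rho_{|\Gamma_q|}$, the computed value of $1/|\Gamma_q|$, on $\Gamma_q$, and $0$ elsewhere. ∎

## D Related work

**Upper bounds.** Describing activations by formulas, one layer at a time, is the method of [6, 9, 13]. Jerad et al. [8] translate leftmost hard attention directly into $\mathbf{LTL}[\mathbf P]$. The closest predecessor of Lemma A.1 is Lemma 5.1 of X. Li et al. [10]. It uses the same case distinction on overflow to show that attention with once-rounded sums depends only on capped counts. That paper derives a monoid identity and quotes the logical characterization from [9]. We use subsequences, in the spirit of Simon [12]. They translate directly into the logic and also cover sums that depend on the order of their terms.

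**Other models.** Nowak et al. [11] obtain the $\mathcal R$-trivial languages for a modified soft attention, using wreath products and a decomposition theorem. Their converse assumes that arbitrary maps may connect the heads. The construction in [10] allows arbitrary position-wise maps, uses a beginning-of-string symbol, and chooses its number format. Ahvonen et al. [2] treat encoder–decoder models with sorted sums, passing through capped multisets and distributed automata.

**Constructions.** Storing one formula per coordinate follows [9, 13]. The uniform attention head and the identity in Lemma A.2 are due to Li and Cotterell. Dominating constants have been used to bypass layer normalization approximately, for example by Akyürek et al. [3]. What we add is that rounding makes such a bypass exact in any fixed format. Combined with copying the attention output, this removes both error analyses of [9].

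**Algebra and automata.** The equivalence of (1), (2) and (3) in Theorem 4.1 is due to Brzozowski and Fich [5], and the arguments given for it here are classical. Lemma B.1 is the standard subformula construction. Connections between one-sided temporal logics and these monoids go back to Cohen et al. [7]; see also Adsul et al. [1].

## E Limitations

The price of the shorter construction is width. The deviations in Lemma A.3 are $O(d/D)$, so for a fixed format the width is linear in the size of the formula and alphabet. The constant depends on the format, however, and is enormous for single precision. The construction of [9] is much narrower. Theorem 3.1 places no bound on width.

The theorem also depends on the arithmetic. Left-to-right floating-point addition can absorb small terms and so violates (S3). Transformers that sum in this way can recognize languages outside $\mathbf{LTL}[\mathbf P]$ [10, 11], so (S3) cannot simply be dropped.

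Finally, Assumption 3.2 rounds each position-wise operation once. Theorem 3.3 does not use this convention. Theorem 3.4 also holds with rounding after every scalar operation if the format may be chosen to suit the formula. Take the multiples of a fixed $2^{-b}$ in $[-\Omega,\Omega]$, with $\eta$ and $G\ge1$ among them. Additions are exact until overflow and $\rho_c\le2/c$, so all entries of $\mathbf y$ lie in $[0,2]$, whatever $\Omega$ is. First choose $D=h^2$ so large that the computed mean rounds to $0$ and the computed variance to $1-\eta$. Then choose $\Omega\ge4GD$, so that no position-wise operation overflows. Layer normalization now subtracts $0$ and divides by $1$, while the affine maps and scores of Lemma A.4 are exact.
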